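# The Price of a Gaussian Output in Differentially Private Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many differentially private (DP) algorithms release one sample from a Gaussian whose mean and covariance are deterministic functions of the data, and then post-process it. Wei, Lu, Magdon-Ismail and Zikas showed how to compute the privacy of such *Gaussian-output algorithms*. We study what the whole class can achieve.

> *How much accuracy is lost by insisting on a Gaussian output?*

We answer this for selection among $k$ candidates, where the exponential mechanism has error $O(\log k/\varepsilon)$. Let $k$ be large, $\varepsilon\le1$, and $e^{-\sqrt k}\le\delta\le c_0\varepsilon^2$ for a small constant $c_0$. Consider Gaussian-output algorithms that read the data through the $k$ scores, with any dimension, any nonlinear dependence on the scores, and any post-processing. Their optimal error is
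$$\Theta\left(\frac{\sqrt{k\log(1/\delta)}}{\varepsilon\log k}\right),$$
which is exponentially worse in $k$. A random projection attains it, and a data-independent covariance costs a further factor $\Theta(\sqrt{\log k})$.

For algorithms with unrestricted access to the database, the same bounds hold when $\varepsilon\le\sqrt{\log(1/\delta)/k}$. Even at $\varepsilon=1$, such algorithms cannot approximately sample from the exponential mechanism with privacy parameter $1/n$ for any $n\le k^{0.49}$. Finally, if the Gaussian may also depend on a public seed with $T\le k$ values, the optimal score-based error is $\sqrt{k\log(1/\delta)/T}/\varepsilon$ up to factors polylogarithmic in $k$.

## 1 Introduction

An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP [1] if, for all databases $D,D'$ that differ by one added or removed record and all events $S$,
$$\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta .$$
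A common way to meet this definition is to release a sample from $\mathcal N(m(D),\Sigma(D))$. The Gaussian mechanism and the matrix mechanism [2] do so with a fixed covariance. Random projection [3] and Gaussian noise scaled to smooth sensitivity [4] let the covariance depend on the data. Any non-adaptive combination of these has the same form.

Wei et al. [5] proposed treating these algorithms as one class. Their Normal Distributions Indistinguishability Spectrum (NDIS) lemma gives the exact privacy of a pair of Gaussians, and they use it to calibrate new mechanisms. With exact accounting available, what remains is the choice of $m(\cdot)$ and $\Sigma(\cdot)$. The designer has great freedom here, since the two maps may be nonlinear and the dimension is unbounded. This suggests two questions.

**Q1.** *With the best choice of mean and covariance, can a Gaussian-output algorithm match general DP algorithms?*

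**Q2.** *How much does a data-dependent covariance gain over the best additive Gaussian noise?*

We study both through *selection*: each record approves some of $k$ candidates, and we must output a candidate whose score (number of approvals) is nearly the largest. The exponential mechanism [6] has error $O(\log k/\varepsilon)$. Adding Gaussian noise to all scores gives error about $\sqrt k/\varepsilon$. One would expect a better statistic to close most of this gap, because the answer has only $\log k$ bits. We prove that no function of the scores does.

### 1.1 Our Contributions

Throughout, $k$ exceeds an absolute constant, and
$$0<\varepsilon\le1,\qquad 0<\delta\le c_0\varepsilon^2,\qquad \eta\overset{\rm def}{=}\frac{\varepsilon}{\sqrt{\ln(1/\delta)}},\tag{1}$$
where $c_0$ is a small absolute constant. An algorithm is *score-based* if it reads the database only through the scores, as the exponential mechanism does.

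**Tight bounds for selection.** Theorems 1–3 give the optimal error of score-based algorithms.

| Gaussian release | Optimal error |
|---|---|
| Data-independent covariance | $\Theta\big(\sqrt{k/\log k}\,/\,\eta\big)$ |
| Arbitrary covariance (upper bound for $\delta\ge e^{-\sqrt k}$) | $\Theta\big(\sqrt k/(\eta\log k)\big)$ |
| Either kind, with $T\le k$ public seeds | $\sqrt{k/T}/\eta$, up to $\mathrm{polylog}\,k$ |

The first two rows are tight up to absolute constants. For this problem they answer Q1 negatively, and they show that the gain in Q2 is $\Theta(\sqrt{\log k})$. The optimal mechanism has mean zero and carries all its information in its covariance. The third row explains the gap: it arises because the Gaussian's parameters are fixed before any coin is tossed. At fixed privacy, polylogarithmic error requires $\log_2k-O(\log\log k)$ bits of public seed, and $\lceil\log_2k\rceil$ bits suffice.

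**Algorithms that read the whole database.** Without the score-based restriction, we prove the same lower bounds capped at $\Omega(1/\eta^2)-\ln k$. The first two rows therefore remain tight when $\eta\le1/\sqrt k$. We do not know whether the cap can be removed, so unrestricted selection at constant $\varepsilon$ and $\delta$ remains open. For sampling we do obtain an unrestricted separation at every $\varepsilon\le1$. Theorem 4 shows that no Gaussian-output algorithm satisfying (1) can approximately sample from the exponential mechanism with parameter $1/n$ when $n\le k^{0.49}$.

**A lower-bound toolbox.** The NDIS lemma shows that a private Gaussian moves slowly in the Fisher metric. Hypercontractivity then shows that its output probabilities barely respond to the data when the output is spread over many candidates. An algorithm could try to avoid this by always concentrating on a few candidates. A fixed-point and volume argument rules this out: somewhere the output is both spread and responsive.

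## 2 Related Work

**Gaussian-output algorithms.** Wei et al. [5] define the class and give privacy analyses and mechanisms. Our lower bounds apply to their basic random-projection mechanism and their NDIS-calibrated mechanism, however the noise is accounted for. They do not apply to their subsampled and propose-test-release variants, whose outputs are mixtures. Other work compares Gaussian noise with general mechanisms for linear queries [7] and unbiased mean estimation [8]. We know of no earlier polynomial lower bound for selection that allows arbitrary nonlinear statistics or data-dependent covariances.

**Selection with restricted mechanisms.** For general DP algorithms the dependence on $k$ is logarithmic [6,9]. Steinke [10] asked how well *adaptive* Gaussian queries solve selection, and obtained error $O(\log^{3/2}k)$ at fixed privacy. Leeman and Manurangsi [11] improved this to $O(\log k\,(\log\log k)^{11})$ using adaptivity and random subsets. Our result shows that the non-adaptive $\tilde O(\sqrt k)$ baseline in [11] is optimal up to logarithms among all deterministic score-based queries.

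Lower bounds for selection are also known in the local model [12], the shuffle and pan-private models [13], and for Gaussian aggregation in federated systems [14]. Those models limit how records are combined, whereas ours places no limit on the statistic computed from the scores.

**Topology and stability.** Sperner-type and fixed-point theorems give lower bounds on list replicability [15,16] and on the number of random bits a DP algorithm needs [17,18]. They produce an input with many possible outputs, and we borrow that idea. A spread output alone is no obstacle for us, since a Gaussian sample contains unlimited randomness. The additional step is to bound the Jacobian from below at such an input.

**Other borrowed ideas.** Our use of random databases follows fingerprinting arguments [19,20]. Lemma 3 is the standard level-one and level-two inequality [21]. The seeded mechanism combines exponential shifts [22], the release of a winning margin [11,23], and Newman's derandomization [24].

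## 3 Preliminaries

We write $c,C,C_1,\dots$ for positive absolute constants. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$.

### 3.1 Selection and Gaussian-output algorithms

A database $D$ is a finite multiset of records in $\{0,1\}^k$. Its score vector $s(D)$ is the sum of its records. For $\Delta\ge1$, an algorithm with output $Y\in[k]$ is *$\Delta$-accurate* if, for every $D$,
$$\Pr\big[s_Y(D)\ge\max_y s_y(D)-\Delta\big]\ge 9/10 .$$

**Definition 1 (Gaussian-output algorithm; cf. [5]).** Such an algorithm consists of a deterministic map $D\mapsto G(D)=(m(D),\Sigma(D))$ with $\Sigma(D)\succ0$, in any finite dimension $d$, and measurable functions $K_1,\dots,K_k:\mathbb R^d\to[0,1]$ that sum to one. It releases $X\sim\mathcal N(m(D),\Sigma(D))$ and outputs $y$ with probability $K_y(X)$. We call it

- *$(\varepsilon,\delta)$-DP* if the release of $X$ is $(\varepsilon,\delta)$-DP;
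- *additive* if $\Sigma(D)$ does not depend on $D$;
- *score-based* if $G(D)$ depends only on $s(D)$.

Privacy must be required of $X$ itself. Otherwise $X$ could reveal the database and $K$ could run any mechanism.

**Definition 2 (Public seeds).** An algorithm *with $T$ seeds* draws $r\in[T]$ from a fixed distribution $\nu$ and runs the $r$-th of $T$ Gaussian-output algorithms. It is DP, additive or score-based if all $T$ of them are. Accuracy is averaged over $r$. Definition 1 is the case $T=1$.

### 3.2 The Fisher norm and hypercontractivity

We identify a Gaussian with its parameters $G=(m,\Sigma)$, and we subtract and average Gaussians as parameters. For an increment $v=(\dot m,\dot\Sigma)$, define the Euclidean norm
$$\|v\|_G^2=\|\Sigma^{-1/2}\dot m\|_2^2+\tfrac12\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|_F^2 .$$

**Fact 1.** Let $G'=(m',\Sigma')$ and $x=\|G'-G\|_G$.

(a) $(1-\sqrt2x)\Sigma\preceq\Sigma'\preceq(1+\sqrt2x)\Sigma$.

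(b) If $\Sigma'\preceq\omega\Sigma$ with $\omega\ge1$, then $\|v\|_G\le\omega\|v\|_{G'}$ for all $v$.

(c) $\mathrm{TV}(G',G)\le3x$.

Parts (a) and (b) follow by whitening $G$. For (c), we may assume $x<1/3$. Then $\mathrm{KL}(G'\|G)\le x^2$, and Pinsker's inequality applies.

**Fact 2 (Hypercontractivity; see [21]).** Let $U_\rho f(x)=\mathbb E f(\rho x+\sqrt{1-\rho^2}Z)$ with $Z\sim\mathcal N(0,I)$. Under the standard Gaussian measure, $\|U_\rho f\|_q\le\|f\|_p$ whenever $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$. In particular, polynomials of degree at most $j$ satisfy $\|f\|_q\le(q-1)^{j/2}\|f\|_2$ for $q\ge2$.

## 4 The Lower Bound and its Toolbox

**Theorem 1 (Lower bound; proof is in Appendix A.5).** Assume (1). Consider a $\Delta$-accurate, $(\varepsilon,\delta)$-DP Gaussian-output algorithm with $T$ seeds. Let $j=1$ if it is additive and $j=2$ otherwise, and put
$$B=\frac{\sqrt{k/T}}{\eta\,(\ln k)^{j/2}} .$$

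1. If the algorithm is score-based, then $\Delta\ge cB$.
2. In general, $\Delta\ge c\min\{B,1/\eta^2\}-\ln k$.

The theorem transfers to linear optimization over the simplex. If post-processing returns a probability vector $w$ with $\mathbb E\langle w,s\rangle\ge\max_ys_y-\Delta$, then sampling from $w$ is $10\Delta$-accurate by Markov's inequality.

### 4.1 Tool 1: From Privacy to a Slowly Moving Gaussian

**Lemma 1 (Proof is in Appendix A.1).** Assume (1). If $G,G'$ are the Gaussians that an $(\varepsilon,\delta)$-DP algorithm releases on neighboring databases, then $\|G'-G\|_G\le C_1\eta$.

We take $c_0$ small enough that $C_1\eta\le1/2000$. Next we replace databases by a continuous parameter.

**Definition 3.** A *smooth family with $T$ seeds* consists of $C^1$ maps $\theta\mapsto G_r(\theta)$ from $[0,1]^k$ to Gaussians, post-processing functions $K_r$, and a distribution $\nu$ on $r\in[T]$. Its *output law* is
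$$p(\theta)=\sum_r\nu_r\,p^r(\theta),\qquad p^r_y(\theta)=\mathbb E_{G_r(\theta)}K_{r,y}.$$
Its *speed* is
$$\Lambda=\max_{r,\theta}\Big(\sum_{z}\|\partial_zG_r(\theta)\|^2_{G_r(\theta)}\Big)^{1/2}.$$
A map $p$ is *correct* if every $p(\theta)$ puts mass at least $4/5$ on $\{y:\theta_y\ge\max_z\theta_z-1/8\}$.

**Lemma 2 (Interpolation; proof is in Appendix A.2).** An algorithm as in Theorem 1 yields a smooth family with $T$ seeds, a correct output law, and speed $\Lambda\le Cn\eta$, in each of these cases:

(a) the algorithm is score-based and $n=\lceil24\Delta\rceil$;

(b) $n=\lceil C_2(\Delta+\ln k)\rceil$ and $n\eta^2\le c_2$.

If the algorithm is additive, the covariance of each $G_r(\theta)$ is constant in $\theta$.

We average the Gaussian's parameters over a random database indexed by $\theta$. The speed sums over all $k$ directions, yet its bound has no factor $\sqrt k$. This is because the directions correspond to orthogonal functions of the database.

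### 4.2 Tool 2: Rare Outputs Respond Slowly

**Lemma 3 (Proof is in Appendix A.3).** Let $f:\mathbb R^d\to[0,1]$ be measurable. For every increment $v$,
$$|\partial_v\,\mathbb E_Gf|\le e\ln k\,\big(\mathbb E_Gf+1/k\big)\,\|v\|_G .$$
If $v$ changes only the mean, the factor $\ln k$ can be replaced by $\sqrt{\ln k}$.

So if all $k$ outputs have probability $O(1/k)$, their gradients have total Euclidean norm $O(\ln k/\sqrt k)$, in any dimension. The two cases of the lemma give the first two rows of our table.

### 4.3 Tool 3: A Spread and Responsive Point Exists

**Lemma 4 (Proof is in Appendix A.4).** Let $p$ be a correct $C^1$ map from $[0,1]^k$ to probability vectors on $[k]$. Then there are a point $\theta$ and weights $\chi_1,\dots,\chi_{k-1}\in[0,1]$ such that
$$\chi_y\,p_y(\theta)\le\frac1k\quad\text{for all }y<k,\qquad\text{and}\qquad\Big\|\big(\chi_y\,\partial_zp_y(\theta)\big)_{y,z<k}\Big\|_*\ge\frac1{100}.$$

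Brouwer's theorem shows that a weighted version of $p$ attains every value in a box of nearly uniform vectors. The box has sides of order $1/k$, so the Jacobian determinant is at least $(c/k)^{k-1}$ somewhere in its preimage. The weights handle the algorithm's constant failure probability. Correctness ensures that differentiating them affects at most half of the singular values.

At this point Lemma 3 bounds the nuclear norm by $O(\Lambda\ln k/\sqrt k)$ when $T=1$. Hence $\Lambda=\Omega(\sqrt k/\ln k)$, and Lemma 2 turns this into a bound on the error.

## 5 Optimal Gaussian-Output Mechanisms

### 5.1 Construction

To match Theorem 1 we cannot rescale all scores by one factor. The mechanism in Figure 1 amplifies score differences more strongly at levels that few candidates reach. Few coordinates are affected there, so the extra amplification costs little in $\ell_2$ sensitivity.

> **Input:** scores $s$ with maximum $s^\star$, and a target error $\Delta$.
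>
> 1. Let $N(v)=|\{y:s_y>v\}|$. For $u\in[s^\star-\Delta,s^\star]$ put
> $$\psi(u)=\frac{50}{\Delta}\int_{s^\star-\Delta}^{u}\Big(\frac k{N(v)}\Big)^{1/4}dv .$$
> 2. Set $a_y=\psi(s_y)$ if $s_y>s^\star-\Delta$, and $a_y=0$ otherwise.
> 3. Let $t$ satisfy $\Pr[|\mathcal N(0,1)|>t]=1/(20k)$, and draw $Z\sim\mathcal N(0,I_k)$.
> 4. Release $X_y=a_y/t+Z_y$ (**additive version**) or $X_y=e^{a_y/t^2}Z_y$ (**projection version**).
> 5. Output $\arg\max_y|X_y|$.

**Figure 1.** Gaussian-output mechanisms for selection. The projection version is a one-column Gaussian random projection of the matrix $\mathrm{diag}(e^{a_y/t^2})$.

### 5.2 Privacy and utility

**Theorem 2 (Proof is in Appendix B.1).** Assume (1). Both versions are score-based and $\Delta$-accurate.

1. The additive version is $(\varepsilon,\delta)$-DP for $\Delta=C\sqrt{k/\ln k}\,/\,\eta$.
2. If $\delta\ge e^{-\sqrt k}$, the projection version is $(\varepsilon,\delta)$-DP for $\Delta=C\sqrt k/(\eta\ln k)$.

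The winner is decided about $t\approx\sqrt{2\ln k}$ standard deviations into the tail. There, shifting the mean by $h$ changes a log-probability by about $th$, while shifting the log-scale by $h$ changes it by about $t^2h$. The two shifts have comparable privacy cost, which explains the gain of $\sqrt{\ln k}$.

### 5.3 Using a public seed

**Theorem 3 (Proof is in Appendix B.2).** Assume (1). For every $T\ge1$ there is an additive, score-based, $(\varepsilon,\delta)$-DP algorithm with $T$ seeds that is $\Delta$-accurate for
$$\Delta=C\big(1+\sqrt{k/T}\big)(\ln k)^2/\eta .$$

We split the candidates into about $T$ groups and let the seed break ties between groups. The released vector is supported on the leading group, so only about $k/T$ coordinates contribute to its sensitivity.

## 6 Sampling from the Exponential Mechanism

Let $\mathcal E_n$ output $y$ with probability proportional to $\exp(s_y(D)/n)$. Adding a record raises each score by $0$ or $1$, so $\mathcal E_n$ is $(1/n,0)$-DP.

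**Theorem 4 (Proof is in Appendix C).** Assume (1). Suppose an $(\varepsilon,\delta)$-DP Gaussian-output algorithm without seeds, not necessarily score-based, has output within total variation distance $1/100$ of $\mathcal E_n(D)$ on every database with $n$ records. Then
$$n\ge c\,k^{1/2-8C_1\eta},$$
and in particular $n>k^{0.49}$.

No topology is needed here, because the target distribution is already spread out. The exponential mechanism has constant total correlation with its $n$ records. We show that the spread part of a Gaussian output has correlation at most $k^{-1/2+O(\eta)}$ with each one.

## References

1. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
2. C. Li, G. Miklau, M. Hay, A. McGregor, V. Rastogi. The matrix mechanism. VLDB Journal, 2015.
3. J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
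4. K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
5. Y. Wei, Y. Lu, M. Magdon-Ismail, V. Zikas. The normal distributions indistinguishability spectrum and its application to privacy-preserving machine learning. arXiv:2309.01243.
6. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
7. A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
8. A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS 2024.
9. T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
10. T. Steinke. Open problem: Selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.
11. E. Leeman, P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871.
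12. J. Ullman. Tight lower bounds for locally differentially private selection. Preprint, 2018.
13. A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
14. H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789.
15. P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. NeurIPS 2023.
16. Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. FOCS 2023.
17. C. Canonne, F. Su, S. Vadhan. The randomness complexity of differential privacy. ITCS 2025.
18. M. Hopkins, S. Moran. The role of randomness in stability. arXiv:2502.08007.
19. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
20. C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
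21. R. O'Donnell. *Analysis of Boolean Functions*, Chapters 9 and 11. Cambridge University Press, 2014.
22. G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
23. M. Bun, C. Dwork, G. Rothblum, T. Steinke. Composable and versatile privacy via truncated CDP. STOC 2018.
24. I. Newman. Private vs. common random bits in communication complexity. Information Processing Letters, 1991.
25. B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 2000.
26. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*, Chapter 4. Springer, 1991.

## A Missing Proofs for the Lower Bound

### A.1 Proof of Lemma 1

The hypothesis is symmetric in $G,G'$, so it suffices to bound $\|G-G'\|_{G'}$. Assume $G\ne G'$. As in the NDIS lemma [5], the log-likelihood ratio $g=\ln(dG'/dG)$ has, under $G$, the form
$$g(Z)=g^\circ+b^\top Z+\tfrac12\sum_i a_iZ_i^2,\qquad Z\sim\mathcal N(0,I).$$
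Here $g^\circ$ is a constant, the numbers $1-a_i$ are the eigenvalues of $R=\Sigma'^{-1/2}\Sigma\,\Sigma'^{-1/2}$, and $\|b\|_2^2=w^\top Rw$ for $w=\Sigma'^{-1/2}(m-m')$.

**Privacy bounds the tails.** The two DP inequalities say that $\mathbb E(1-e^{\varepsilon+g})_+\le\delta$ and $\mathbb E(e^g-e^\varepsilon)_+\le\delta$. The first integrand is at least $\varepsilon/2$ when $g\le-2\varepsilon$. The second is at least $\varepsilon$ when $g\ge2\varepsilon$. Hence, for small $c_0$,
$$\Pr[|g|\ge2\varepsilon]\le3\delta/\varepsilon\le\sqrt\delta/2 .$$

**Tails bound a moment.** Choose $q$ with $81^{-q}=\sqrt\delta$; then $q\ge2$ for small $c_0$. Write $g=g_0+g_1+g_2$ in Hermite degrees. Since $g_0$ is the mean and $g_1$ is the odd part, the three $L^q$ norms are at most $\|g\|_q$, $\|g\|_q$ and $2\|g\|_q$. Applying Fact 2 to each part gives
$$\|g\|_{2q}\le(1+\sqrt3+6)\|g\|_q\le9\|g\|_q.$$
The Paley–Zygmund inequality for $|g|^q$ now gives
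$$\Pr\big[|g|\ge\tfrac12\|g\|_q\big]\ge\tfrac9{16}\,81^{-q}>\sqrt\delta/2 .$$
Therefore $\|g\|_q\le4\varepsilon$.

**The moment bounds the coefficients.** Let $Z'$ be an independent copy of $Z$. Then $W=(Z+Z')/\sqrt2$ and $V=(Z-Z')/\sqrt2$ are independent standard Gaussians, and
$$g(Z)-g(Z')=\sum_iV_i\,(a_iW_i+\sqrt2\,b_i).$$
Conditioned on $W$, this is a centered Gaussian. By Jensen's inequality,
$$8\varepsilon\ge\|g(Z)-g(Z')\|_q\ge\|\mathcal N(0,1)\|_q\big(\|a\|_2^2+2\|b\|_2^2\big)^{1/2}.$$
Since $\|\mathcal N(0,1)\|_q\ge c\sqrt q$, both $\|a\|_2$ and $\|b\|_2$ are $O(\eta)$. For small $c_0$ this gives $R\succeq I/2$, and so
$$\|G-G'\|_{G'}^2=\|w\|_2^2+\tfrac12\|a\|_2^2\le2\|b\|_2^2+\tfrac12\|a\|_2^2=O(\eta^2).\qquad\square$$

### A.2 Proof of Lemma 2

We use the same construction for each seed and omit $r$. In each case we define a finitely supported distribution $\pi_\theta$ on inputs that is $C^1$ in $\theta$. Its derivatives have the form $\partial_z\pi_\theta=\pi_\theta\,\ell_z$, where the functions $\ell_z$ are centered, mutually orthogonal, and satisfy $\mathbb E\ell_z^2\le\mathcal I$. Put
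$$\bar G=\bar G(\theta)=\mathbb E_{D\sim\pi_\theta}G(D),\qquad V=\mathbb E\|G(D)-\bar G\|_{\bar G}^2 .$$
Then $\partial_z\bar G=\mathbb E[(G(D)-\bar G)\ell_z]$, and Bessel's inequality gives
$$\sum_z\|\partial_z\bar G\|_{\bar G}^2\le\mathcal I\,V.\tag{2}$$
The family is $\bar G$, with the algorithm's own post-processing. Its covariance is constant if the algorithm is additive.

**Case (a).** Draw the scores independently, with
$$\Pr[S_y=i]=\cos^2\!\big(\tfrac\pi2(n\theta_y-i)\big)\quad\text{for integers }i\text{ with }|n\theta_y-i|\le1,$$
and probability zero for other integers. These probabilities sum to one and are $C^1$ in $\theta_y$. The Fisher information of each coordinate is at most $\mathcal I=\pi^2n^2$.

Every possible $S$ lies in $S^0+\{0,1\}^k$, where $S^0=\lfloor n\theta\rfloor$. So $S^0$ and $S$ are the score vectors of neighboring databases. With $G^0=G(S^0)$, Lemma 1 gives $\|G(S)-G^0\|_{G^0}\le C_1\eta$. Averaging gives the same bound for $\bar G-G^0$. By Fact 1(a,b),
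$$\|G(S)-\bar G\|_{\bar G}\le2\|G(S)-\bar G\|_{G^0}\le4C_1\eta .$$
Thus $\sqrt V\le4C_1\eta\le1/60$, and (2) gives $\Lambda\le Cn\eta$. A $\Delta$-accurate answer $Y$ for $S$ satisfies $\theta_Y\ge\max_z\theta_z-(\Delta+2)/n\ge\max_z\theta_z-1/8$.

**Case (b).** Draw $n$ independent records, with independent coordinates of means $\lambda_y=(1+2\theta_y)/4$. Here $\mathcal I=4n/3$. Let $D_{-i}$ omit the $i$-th record. The Efron–Stein inequality, Fact 1(a,b) and Lemma 1 give
$$\begin{aligned}V&\le\sum_{i=1}^n\mathbb E\|G(D)-G(D_{-i})\|_{\bar G}^2\\&\le nC_1^2\eta^2\,\mathbb E\big(1+\sqrt2\|G(D)-\bar G\|_{\bar G}\big)^2\le nC_1^2\eta^2(2+4V).\end{aligned}$$
For small $c_2$ this implies $V\le4nC_1^2\eta^2\le60^{-2}$. Again (2) gives $\Lambda\le Cn\eta$.

For large $C_2$ we have $\Delta/n\le1/32$. By Hoeffding's inequality, with probability at least $0.99$, all $y$ satisfy $|s_y/n-\lambda_y|\le1/64$. On this event a $\Delta$-accurate answer has $\lambda_Y\ge\max_z\lambda_z-1/16$, which means $\theta_Y\ge\max_z\theta_z-1/8$.

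**Correctness.** In both cases, the algorithm run on $D\sim\pi_\theta$ returns such a $Y$ with probability at least $0.89$. By Fact 1(c), replacing $G(D)$ by $\bar G$ changes this probability by at most $3\sqrt V\le0.05$ for each seed. So the output law is correct. $\square$

### A.3 Proof of Lemma 3

Whiten so that $G=(0,I)$, and let $v=(\dot m,\dot\Sigma)$. Then $\partial_v\mathbb E_Gf=\mathbb E[f(Z)S_v(Z)]$, where
$$S_v(Z)=\dot m^\top Z+\tfrac12\big(Z^\top\dot\Sigma Z-\operatorname{tr}\dot\Sigma\big).$$
This polynomial has $L^2$ norm $\|v\|_G$ and degree at most $j$, where $j=1$ if $\dot\Sigma=0$ and $j=2$ otherwise. Take $q=\ln k$. By Hölder's inequality, Fact 2, and $0\le f\le1$,
$$|\mathbb E[fS_v]|\le(\mathbb Ef)^{1-1/q}\,q^{j/2}\,\|v\|_G .$$
Finally, $x^{1-1/\ln k}\le e\max\{x,1/k\}$ for all $x\ge0$. $\square$

### A.4 Proof of Lemma 4

Let $\kappa=k-1$ and fix $\theta_k=1/2$. With $\chi(x)=\min\{1,4x\}$, define a Lipschitz map $F:[0,1]^\kappa\to\mathbb R^\kappa$ by
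$$F_y(\theta)=\chi(\theta_y)\,p_y(\theta).$$
Correctness has two consequences.

(i) Since $\max_z\theta_z\ge1/2$, we always have $\sum_{y:\theta_y\le1/4}p_y\le1/5$.

(ii) If some $\theta_y=1$, then mass at least $4/5$ lies on candidates with parameter at least $7/8$. These exclude $k$ and have weight one, so $\sum_yF_y\ge4/5$.

**The image contains a box.** Let $\mathcal B=[\frac2{5\kappa},\frac3{5\kappa}]^\kappa$ and fix $b\in\mathcal B$. Clip each coordinate of $\theta+b-F(\theta)$ to $[0,1]$. The resulting continuous map has a fixed point $\theta$ by Brouwer's theorem.

At this point no coordinate is $0$, since $\theta_y=0$ would give $F_y=0<b_y$. Interior coordinates satisfy $F_y=b_y$, and coordinates equal to $1$ satisfy $F_y\le b_y$. Hence $\sum_yF_y\le3/5$. By (ii), no coordinate equals $1$. Therefore $F(\theta)=b$.

**A large determinant.** The area formula for Lipschitz maps gives
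$$(5\kappa)^{-\kappa}=\operatorname{vol}(\mathcal B)\le\int_{F^{-1}(\mathcal B)}|\det\nabla F|\,d\theta .$$
The domain has volume at most one. So there is an interior point $\theta$, with no coordinate equal to $1/4$, at which
$$F(\theta)\in\mathcal B\qquad\text{and}\qquad|\det\nabla F(\theta)|\ge(5\kappa)^{-\kappa}.$$
Set $\chi_y=\chi(\theta_y)$. Then $\chi_yp_y\le3/(5\kappa)\le1/k$, which is the first claim.

**Removing the derivative of the weights.** Write $\nabla F=A+E$, where
$$A=(\chi_y\partial_zp_y)_{y,z\le\kappa},\qquad E=\operatorname{diag}\big(4p_y\mathbf 1\{\theta_y<1/4\}\big).$$
By (i), $\|E\|_*\le4/5$. Every $p_y$ is at least $F_y\ge2/(5\kappa)$, so (i) also gives $\operatorname{rank}E\le\kappa/2$.

Let $\alpha=\|A\|_*$ and $h=\lceil\kappa/2\rceil$. We may assume $\alpha\le1/5$, so the singular values of $A+E$ sum to at most one. Since $\operatorname{rank}E\le\kappa-h$, Weyl's inequality gives $\sigma_{i+\kappa-h}(A+E)\le\sigma_i(A)$ for $i\le h$. Thus the $h$ smallest singular values of $A+E$ sum to at most $\alpha$. In particular $\alpha>0$.

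Divide those $h$ values by $\alpha$. The resulting $\kappa$ numbers sum to at most $2$, so the AM–GM inequality gives
$$(5\kappa)^{-\kappa}\le|\det(A+E)|\le\alpha^h(2/\kappa)^\kappa .$$
Hence $\alpha\ge10^{-\kappa/h}\ge1/100$. $\square$

### A.5 Proof of Theorem 1

Consider a family from Lemma 2. Take $\theta$, $\chi$ and the matrix $A$ from Lemma 4, and write $\chi p$ for the vector $(\chi_yp_y(\theta))_{y<k}$. Then $A=\sum_r\nu_rA^r$, where $A^r_{yz}=\chi_y\partial_zp^r_y$.

Fix $r$. Let $u_y$ be the gradient of $G\mapsto\mathbb E_G[\chi_yK_{r,y}]$ at $G_r(\theta)$, with respect to the Fisher norm. In the additive case, take the gradient within the subspace of mean increments. Then $A^r_{yz}=\langle u_y,\partial_zG_r\rangle$, and Lemma 3 gives
$$\|u_y\|\le e(\ln k)^{j/2}(\chi_yp^r_y+1/k).$$
The nuclear norm of a product is at most the product of the Frobenius norms. Therefore
$$\|A^r\|_*\le e(\ln k)^{j/2}\big(\|\chi p^r\|_2+k^{-1/2}\big)\Lambda .$$
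The vectors $\nu_r\chi p^r$ are nonnegative and sum to $\chi p$. By Cauchy–Schwarz,
$$\sum_r\nu_r\|\chi p^r\|_2\le\sqrt T\Big(\sum_r\|\nu_r\chi p^r\|_2^2\Big)^{1/2}\le\sqrt T\,\|\chi p\|_2\le\sqrt{T/k}.$$
Combining these bounds,
$$\frac1{100}\le\|A\|_*\le2e(\ln k)^{j/2}\sqrt{T/k}\;\Lambda .$$
Since $\Lambda\le Cn\eta$, we obtain $n\ge cB$.

Case (a) of Lemma 2 now proves the first claim. For the second, let $n=\lceil C_2(\Delta+\ln k)\rceil$. Either $n>c_2/\eta^2$, or case (b) applies and $n\ge cB$. Both alternatives give the claim. $\square$

## B Missing Proofs for the Mechanisms

We use the standard fact that a mechanism is $(\varepsilon,\delta)$-DP if its privacy loss exceeds $\varepsilon$ with probability at most $\delta$, for each ordered pair of neighbors. A mean shift of norm $x$ under standard Gaussian noise has loss at most $x^2/2+x\sqrt{2\ln(1/\delta)}$, except with probability $\delta$. So $\ell_2$ sensitivity $\eta/2$ suffices for additive noise.

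### B.1 Proof of Theorem 2

Note that $t^2=(2+o(1))\ln k$.

**Sensitivity.** Let $s_{(1)}\ge\dots\ge s_{(k)}$ be the sorted scores, and let $s_{(k+1)}=-\infty$. Put $w_i=(k/i)^{1/4}$ for $i\le k$, and $w_{k+1}=0$. Since $N(v)\le i$ exactly when $v\ge s_{(i+1)}$,
$$a_y=\frac{50}\Delta\sum_{i=1}^k(w_i-w_{i+1})\big(s_y-\max\{s_{(i+1)},\,s^\star-\Delta\}\big)_+ .$$
For fixed $i$, the vector of positive parts has at most $i$ nonzero entries. Between neighbors each entry changes by at most $2$, so this vector changes by at most $2\sqrt{2i}$ in $\ell_2$. Moreover,
$$\sum_i(w_i-w_{i+1})\sqrt i=\sum_iw_i(\sqrt i-\sqrt{i-1})\le k^{1/4}\sum_{i\le k}i^{-3/4}\le4\sqrt k .$$
Thus neighboring databases give
$$\|a-a'\|_2\le600\sqrt k/\Delta,\qquad\|a-a'\|_\infty\le100k^{1/4}/\Delta.\tag{3}$$

**Privacy.** In the additive version, (3) bounds the sensitivity of $a/t$ by $\eta/2$ for large $C$.

In the projection version, put $h=(a-a')/t^2$. For large $C$, (3) gives $\|h\|_2\le\eta/10$ and $\|h\|_\infty\le\eta k^{-1/4}/10$. With $\alpha_y=(e^{2h_y}-1)/2$, the privacy loss is
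$$\sum_y(\alpha_y-h_y)+\sum_y\alpha_y(Z_y^2-1).$$
We have $|\alpha_y|\le2|h_y|$ and $\alpha_y-h_y\le2h_y^2$. Let $L=\ln(1/\delta)$. The second sum is at most $2\|\alpha\|_2\sqrt L+2\|\alpha\|_\infty L$, except with probability $\delta$. This is the Laurent–Massart bound [25]. It holds for either sign of the weights, because
$$\ln\mathbb Ee^{x(Z_y^2-1)}\le\frac{x^2}{1-2|x|}\qquad\text{for }|x|<\tfrac12.$$
Since $L\le\sqrt k$, the loss is then at most $0.02\varepsilon+0.4\varepsilon+0.4\varepsilon\le\varepsilon$.

**Some level is amplified enough.** We claim that some $u\in[s^\star-\Delta,s^\star)$ satisfies
$$\psi(u)\ge25\,(k/N(u))^{1/8}.\tag{4}$$
Otherwise $\varphi=\psi/25$ satisfies $\varphi'\ge(2/\Delta)\max\{1,\varphi^2\}$ almost everywhere. Integrating gives
$$\int_0^{\varphi(s^\star)}\frac{dx}{\max\{1,x^2\}}\ge2.$$
This is impossible, because the integral over $[0,\infty)$ equals $2$ and $\varphi(s^\star)$ is finite. Fix $u$ as in (4) and write $N=N(u)\ge1$. Then $N$ candidates have $a_y\ge25(k/N)^{1/8}$.

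**Accuracy.** With probability at least $0.95$, all candidates with $a_y=0$ have $|X_y|\le t$. Every other candidate has score above $s^\star-\Delta$. So it suffices to show that some $|X_y|$ exceeds $t$ with probability at least $0.95$. In both versions, $\Pr[|X_y|>t]$ increases with $a_y$.

If $N<\sqrt k$, some $a_y$ is at least $k^{1/16}$. Then $\Pr[|X_y|>t]\ge0.95$ for large $k$, in both versions.

If $N\ge\sqrt k$, put $\beta=3\ln(120k/N)$. Then $\beta\le25(k/N)^{1/8}$, and $\beta\le t^2$ for large $k$. Let $Q$ be the standard Gaussian upper tail, so that $Q(t)=1/(40k)$. Each of the $N$ candidates has $\Pr[|X_y|>t]\ge Q(x)$, where $x=t-\beta/t$ in the additive version and $x=te^{-\beta/t^2}$ in the projection version. In both cases $0\le x\le t$ and $(t^2-x^2)/2\ge\beta/3$. Since $Q(x)e^{x^2/2}$ decreases on $[0,\infty)$,
$$Q(x)\ge Q(t)\,e^{\beta/3}=3/N .$$
By independence, none of the $N$ candidates exceeds $t$ with probability at most $e^{-3}<0.05$. $\square$

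### B.2 Proof of Theorem 3

Let $J=\min\{k,\lfloor T/(C_3\ln\ln k)\rfloor\}$ for a large constant $C_3$. If $J<2$, the additive version of Theorem 2 already gives the claim. Otherwise split the candidates into $J$ groups of size at most $b=\lceil k/J\rceil$. Let $u_i$ be the largest score in group $i$.

**The release.** A seed specifies a shift vector $E\in[0,H]^J$, with $H$ chosen below. For $y$ in group $i$, put
$$v_y=\Big(s_y+E_i-\max_{i'\ne i}(u_{i'}+E_{i'})\Big)_+ .$$
The vector $v$ is supported on one group, and each entry has sensitivity at most $2$. So its $\ell_2$ sensitivity is at most $2\sqrt{2b}$. We release $v+\sigma Z$ with $\sigma=6\sqrt b/\eta$, which is $(\varepsilon,\delta)$-DP, and output the largest coordinate.

Put $\tau=2\sigma\sqrt{2\ln(100k)}$. With probability at least $0.98$, all noise coordinates are below $\tau/2$ in absolute value. Call the difference between the two largest entries of $u+E$ its *margin*. If the noise is this small and the margin is at least $\tau$, the output lies in the leading group and is within $\tau$ of that group's best score. Its error is then at most $H+\tau$.

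**Random shifts give a margin.** Let the $E_i$ be independent exponentials of mean $W=200\tau$. For every real $x$,
$$\Pr[E_i\ge x+2\tau]\ge e^{-2\tau/W}\Pr[E_i\ge x].$$
Condition on the other shifts, and sum over the identity $i$ of the leader. This shows that, for fixed $u$, the margin is at least $2\tau$ with probability at least $e^{-2\tau/W}\ge0.99$. Capping each shift at $H=W\ln(100k)$ lowers this probability to no less than $0.98$.

**Few seeds suffice.** Define
$$\tilde u_i=\max\big\{\tau\lfloor(u_i-s^\star)/\tau\rfloor,\,-H\big\}.$$
Suppose $\tilde u+E$ has margin at least $2\tau$, with leader $i$. Some entry of $\tilde u$ is zero, so $\tilde u_i>-H$, and hence $u_i-s^\star\ge\tilde u_i$. Every $i'$ satisfies $u_{i'}-s^\star<\tilde u_{i'}+\tau$. Therefore $u+E$ has margin at least $\tau$.

There are only $(C\ln k)^J$ possible vectors $\tilde u$. Draw $T$ independent capped shift vectors. For large $C_3$, Hoeffding's inequality and a union bound show that, with positive probability, every $\tilde u$ has margin at least $2\tau$ under at least $92\%$ of them. Fix such a list and use a uniformly random seed.

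The algorithm then succeeds with probability at least $0.9$. Its error is
$$H+\tau=O\big(\sqrt b\,(\ln k)^{3/2}/\eta\big),\qquad b=O\big(1+(k/T)\ln\ln k\big),$$
which is within the stated bound. $\square$

## C Missing Proof for Section 6

Let $p(D)$ be the algorithm's output law, and let $M(D)$ be the law of $\mathcal E_n(D)$. For databases with $n$ records, $M_y\le e/k$. Put $\phi(x)=\min\{x,e/k\}$ and $f_y(D)=\phi(p_y(D))$. Then
$$\|f-M\|_1\le\|p-M\|_1\le0.02 .$$
Draw $\theta$ uniformly from $[0,1]^k$. Given $\theta$, draw independent records $x_1,\dots,x_n$ with independent Bernoulli$(\theta_y)$ coordinates. We bound
$$\Gamma=\sum_{i=1}^n\mathbb E\langle f(D),x_i-\theta\rangle$$
from both sides.

**Lower bound on $\Gamma$.** The scores are independent and uniform on $\{0,\dots,n\}$. Also,
$$\mathbb E[s_y-n\theta_y\mid D]=\frac{2s_y-n}{n+2}\in[-1,1].$$
With $\xi=s/n$, it follows that
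$$\Gamma\ge\frac{2n}{n+2}\,\mathbb E\big[\langle M,\xi\rangle-\tfrac12\big]-0.02 .$$
The average $\bar\xi$ of the coordinates of $\xi$ has mean $1/2$, and
$$\langle M,\xi\rangle-\bar\xi=\frac{\sum_{y<z}(e^{\xi_y}-e^{\xi_z})(\xi_y-\xi_z)}{k\sum_ye^{\xi_y}}\ge\frac1{ek^2}\sum_{y<z}(\xi_y-\xi_z)^2 .$$
Since $\operatorname{Var}\xi_y=(n+2)/(12n)$, the right side has expectation at least $(n+2)/(24en)$. Hence
$$\Gamma\ge\frac1{12e}-0.02\ge0.01.\tag{5}$$

**A neighbor is a smoothed perturbation.** Let $G,G'$ come from neighboring databases, and whiten so that $G=(0,I)$ and $G'=(m,I+H)$. Set
$$\rho^2=4C_1\eta,\qquad\tilde m=m/\rho,\qquad\tilde H=H/\rho^2 .$$
Lemma 1 gives $\|\tilde m\|_2^2\le1/16$ and $\|\tilde H\|_F^2\le1/8$. The density $L$ of $\mathcal N(\tilde m,I+\tilde H)$ with respect to $G$ therefore satisfies
$$\|L\|_2^2=\det(I-\tilde H^2)^{-1/2}\exp\big(\tilde m^\top(I-\tilde H)^{-1}\tilde m\big)\le4 .$$
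If $\tilde X\sim\mathcal N(\tilde m,I+\tilde H)$ and $Z$ is an independent standard Gaussian, then $\rho\tilde X+\sqrt{1-\rho^2}Z\sim G'$. Write $p_y,p'_y$ for the output probabilities under $G,G'$, and let $u_y=U_\rho K_y\in L^2(G)$. By Fact 2,
$$p'_y=\langle u_y,L\rangle,\qquad\|u_y\|_2\le p_y^{1/(1+\rho^2)}\le p_y^{1-\rho^2}.\tag{6}$$
Exchanging the roles of the two neighbors also gives
$$p_y\le2\,(p'_y)^{1-\rho^2}.\tag{7}$$

**Upper bound on $\Gamma$.** Fix $i$, and condition on $\theta$ and $D_{-i}$. Write $x=x_i$, and apply the previous step with $G=G(D_{-i})$ and $G'=G(D)$. The functions $u_y$ do not depend on $x$, although $L$ does. Let
$$\mathcal J=\{y:p_y(D_{-i})\le2(e/k)^{1-\rho^2}\}.$$
For $y\notin\mathcal J$, (7) shows that $f_y(D)=e/k$ for every value of $x$. These coordinates contribute zero to $\mathbb E\langle f(D),x-\theta\rangle$. For $y\in\mathcal J$, (6) gives $\|u_y\|_2\le2e\,k^{-1+2\rho^2}$.

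We use the contraction principle [26]: for independent uniform signs $\sigma_y$, $1$-Lipschitz functions $\phi_y$, and a bounded set $\mathcal V$,
$$\mathbb E\sup_{v\in\mathcal V}\sum_y\sigma_y\phi_y(v_y)\le\mathbb E\sup_{v\in\mathcal V}\sum_y\sigma_yv_y .$$
Let $x'$ be an independent copy of $x$. The vector $x-x'$ has the same law as $(\sigma_y|x_y-x'_y|)_y$. By Jensen's inequality, and then contraction with $\phi_y=|x_y-x'_y|\,\phi$,
$$\begin{aligned}\mathbb E\langle f(D),x-\theta\rangle&\le\mathbb E\sup_{\|L\|_2\le2}\sum_{y\in\mathcal J}(x_y-x'_y)\,\phi(\langle u_y,L\rangle)\\&\le2\,\mathbb E\Big\|\sum_{y\in\mathcal J}\sigma_yu_y\Big\|_2\le2\Big(\sum_{y\in\mathcal J}\|u_y\|_2^2\Big)^{1/2}\le4e\,k^{-1/2+2\rho^2}.\end{aligned}$$
Summing over $i$ and comparing with (5) gives $n\ge c\,k^{1/2-8C_1\eta}$. Since $8C_1\eta\le0.004$, this exceeds $k^{0.49}$ for large $k$. $\square$
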